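# Optimal invariant balls for Jarratt-type algorithms under a centered condition, and the exact orders of two competing algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence radii for high order algorithms are usually obtained from chains of triangle inequalities, and it is not known how much is lost on the way. We treat a family of three-step Jarratt-type algorithms with arbitrary normalized rational weights, assuming only a centered $\omega$-condition on the first derivative. For positive moduli we find the exact worst-case errors of one iteration over all real Banach spaces. For the two algorithms compared by Argyros, Argyros, Argyros and George, this gives the largest ball that is guaranteed to contain the iterates, and convergence holds on it. A variant strictly improves their main theorem under their own hypotheses. We also determine the worst-case orders of the two algorithms for every smoothness $\sigma>1$: they are $\min\{2\sigma-1,\sigma+2,6\}$ and $\min\{\sigma^2,\sigma+2,5\}$. In particular, the second algorithm is not of order six for general systems.

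*2010 Mathematics Subject Classification.* 65H10, 65J15, 49M15.

*Key words and phrases.* Ball of convergence, optimal radius, Jarratt-type algorithm, order of convergence.

## 1. Introduction

Throughout, $B_1,B_2$ are real Banach spaces and $F:\Omega\to B_2$ is a $C^1$ operator on an open convex set $\Omega\subset B_1$. We wish to approximate a simple solution $x^*$ of
$$F(x)=0.\tag{1.1}$$
With $T_n=3F'(y_n)-F'(x_n)$, the algorithms of Cordero et al. [4] and of Esmaeili and Ahmadi [5] are, respectively,
$$\begin{aligned}y_n&=x_n-\tfrac23F'(x_n)^{-1}F(x_n),\\ z_n&=x_n-\tfrac12T_n^{-1}(3F'(y_n)+F'(x_n))F'(x_n)^{-1}F(x_n),\\ x_{n+1}&=z_n-2T_n^{-1}F(z_n),\end{aligned}\tag{1.2}$$
$$\begin{aligned}y_n&=x_n-F'(x_n)^{-1}F(x_n),\\ z_n&=y_n+\tfrac13F'(x_n)^{-1}F(x_n)-\tfrac23T_n^{-1}F(x_n),\\ x_{n+1}&=z_n-\tfrac13F'(x_n)^{-1}F(z_n)-\tfrac43T_n^{-1}F(z_n).\end{aligned}\tag{1.3}$$
Both were proposed as sixth order algorithms. They belong to the family
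$$\begin{aligned}y_n&=x_n-\gamma F'(x_n)^{-1}F(x_n),\qquad \tau_n=F'(x_n)^{-1}F'(y_n),\\ z_n&=x_n-h_1(\tau_n)F'(x_n)^{-1}F(x_n),\\ x_{n+1}&=z_n-h_2(\tau_n)F'(x_n)^{-1}F(z_n),\end{aligned}\tag{1.4}$$
where $0<\gamma\le1$ and $h_1,h_2$ are real rational functions with $h_1(1)=h_2(1)=1$. The triples $(\gamma,h_1,h_2)$ for (1.2) and (1.3) are
$$\Big(\frac23,\frac{3\tau+1}{6\tau-2},\frac2{3\tau-1}\Big)\quad\text{and}\quad\Big(1,\frac{2\tau}{3\tau-1},\frac{\tau+1}{3\tau-1}\Big).$$

The closest earlier work is [1]. Its main result, Theorem 2.1, gives a convergence ball for (1.2) under three conditions on $F'$: a centered one, a two-point one and a bound. Sufficient radii for related algorithms followed in [2, 8, 9]. Orders four and six for Jarratt-type algorithms were proved in [3, 7] from conditions on the first three derivatives. Optimal radii are classical for Newton's method [6, 10, 11], but we know of no published counterpart for (1.2), (1.3) or (1.4).

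We prove the following.

- The centered condition alone gives ball convergence for every algorithm (1.4), provided the modulus is small enough at zero (Theorem 2.1).
- For a positive modulus, the three one-step error bounds are exact over the class of all Banach spaces. For (1.2) and (1.3), no larger ball is guaranteed to contain the iterates (Theorem 2.2 and Remark 2.1).
- Under the hypotheses of [1, Theorem 2.1], a variant of our bounds always gives a strictly larger radius (Proposition 2.1).
- The worst-case orders of (1.2) and (1.3) are those stated in the abstract (Theorem 2.3).

The following example shows why the order has to be proved, and not only estimated from computed iterates. On $\mathbb R^2=\mathbb C$, let
$$F(\xi)=\xi+\bar\xi^{\,2}+i|\xi|^2\xi .\tag{1.5}$$
For this real polynomial system we shall see that (1.3) gives $x_{n+1}=-2i|x_n|^4x_n+O(|x_n|^6)$. So the order is exactly five from every nonzero starting point near $x^*=0$.

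Our technique is to expand the error in noncommuting variables and to collect equal words before taking norms. Its exactness rests on the classical fact that the sum of the absolute coefficients of a polynomial is attained by shift operators on $\ell^1$. We show that these shifts occur as Jacobians along an iteration of one smooth map. The scheme of majorizing functions $g_j$ and the induction in Theorem 2.1 follow [1].

Section 2 contains the analysis, Section 3 the examples and Section 4 the conclusions.

## 2. Ball convergence

We begin with the real functions that control the errors. Let $\omega_0:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing. Put
$$a(s)=\omega_0(s),\qquad m(s)=\int_0^1\omega_0(\theta s)\,d\theta,$$
and, as long as $a(s)<1$,
$$g_1(s)=1-\gamma+\gamma\,\frac{a(s)+m(s)}{1-a(s)},\qquad b(s)=\omega_0(g_1(s)s).\tag{2.1}$$

Let $f=\sum_wf_ww$ be a real formal power series in two noncommuting letters $X,Y$. If the word $w$ contains $w_X$ letters $X$ and $w_Y$ letters $Y$, set
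$$|f|_s=\sum_w|f_w|\,a(s)^{w_X}b(s)^{w_Y}.$$
Then $|f_1f_2|_s\le|f_1|_s|f_2|_s$. Define the series
$$A=1+X,\quad \tau=A^{-1}(1+Y),\quad P=h_1(\tau)A^{-1},\quad Q=h_2(\tau)A^{-1},\quad D=\delta(\tau)^{-1},$$
where $\delta$ is the product of the denominators of $h_1,h_2$ in lowest terms. They exist because $\delta(1)\ne0$. Let
$$\rho=\sup\{s\ge0:\ a(s)<1,\ |D|_s<\infty\}.$$
Since $P,Q$ are polynomials in $A^{-1},\tau,D$, the functions
$$\begin{aligned}g_2(s)&=|1-P|_s+|P|_s\,m(s),\\ g_3(s)&=|(1-Q)(1-P)|_s+|(1-Q)P|_s\,m(s)+|Q|_s\,m(g_2(s)s)\,g_2(s)\end{aligned}\tag{2.2}$$
are finite on $[0,\rho)$. All three $g_j$ are nondecreasing there, and they are continuous by dominated convergence. Put $g=\max\{g_1,g_2,g_3\}$.

Suppose that $\rho>0$ and $g(0)<1$. This is automatic when $\omega_0(0)=0$, since then $D$ has a convergent Neumann series for small $s$ and $g(0)=1-\gamma$. Define
$$R=\sup\{s\in[0,\rho):\ g(s)<1\}.\tag{2.3}$$

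Write $U(x,r)$ for the open ball with center $x$ and radius $r$. Our conditions (C) are:

**(c1)** $x^*\in\Omega$, $F(x^*)=0$, and $F'(x^*)$ is invertible.

**(c2)** $\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le\omega_0(\|x-x^*\|)$ for all $x\in\Omega$.

**(c3)** $U(x^*,r)\subset\Omega$, where $0<r\le R$.

**Theorem 2.1.** *Assume (C) and let $x_0\in U(x^*,r)$. Then algorithm (1.4) is well defined, all $x_n,y_n,z_n$ lie in $U(x^*,r)$, and $x_n\to x^*$. With $e_n=\|x_n-x^*\|$,*
$$\|y_n-x^*\|\le g_1(e_n)e_n,\qquad\|z_n-x^*\|\le g_2(e_n)e_n,\qquad e_{n+1}\le g_3(e_n)e_n.\tag{2.4}$$
*Moreover, $x^*$ is the only solution $x\in\Omega$ of (1.1) with $m(\|x-x^*\|)<1$.*

*Proof.* The algorithm is unaffected by replacing $F$ with $F'(x^*)^{-1}F(x^*+\cdot)$, so assume $x^*=0$ and $F'(0)=I$. Integrating (c2) gives
$$\|F(\xi)-\xi\|\le m(\|\xi\|)\|\xi\|\qquad(\xi\in\Omega),\tag{2.5}$$
which proves the uniqueness assertion.

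Let $\|x\|=s<r$, and denote the three substeps from $x$ by $y,z,x^+$. As these points become available, put
$$E=F'(x)-I,\quad G=F'(y)-I,\quad u=F(x)-x,\quad v=F(z)-z.$$
Since $\|E\|\le a(s)<1$, the point
$$y=\big(I-\gamma(I+E)^{-1}\big)x-\gamma(I+E)^{-1}u\tag{2.6}$$
exists. The Neumann series and (2.5) give $\|y\|\le g_1(s)s\le s$. Hence $y\in\Omega$ and $\|G\|\le b(s)$.

The substitution $f\mapsto f(E,G)$ is therefore a unital homomorphism on the series with $|f|_s<\infty$, and $\|f(E,G)\|\le|f|_s$. In particular, $D(E,G)$ inverts $\delta(F'(x)^{-1}F'(y))$, so both weights in (1.4) exist. Writing $P,Q$ also for their values at $(E,G)$, we get
$$z=(I-P)x-Pu.\tag{2.7}$$
Thus $\|z\|\le g_2(s)s\le s$ and $z\in\Omega$. Finally,
$$x^+=(I-Q)z-Qv=(I-Q)(I-P)x-(I-Q)Pu-Qv,\tag{2.8}$$
and (2.5) yields $\|x^+\|\le g_3(s)s$. Induction proves (2.4) and $e_n\le g_3(e_0)^ne_0\to0$. □

To prove that nothing has been lost, we need to prescribe derivatives at finitely many points. A standard logarithmic cutoff does this.

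**Lemma 2.1.** *Fix a norm on $\mathbb R^d$, a finite set $Z\subset\mathbb R^d$ and $0<\lambda<1$. Suppose $\omega_0>0$ on $(0,\infty)$. Let $H_0:\mathbb R^d\to\mathbb R^d$ be $C^\infty$ with $\|H_0'(\xi)\|\le\lambda\omega_0(\|\xi\|)$. Let $\zeta_1,\dots,\zeta_k\in Z$ be distinct and nonzero, and let $M_i$ be matrices with $\|M_i\|\le\lambda\omega_0(\|\zeta_i\|)$. Then there is a $C^\infty$ map $H$, equal to $H_0$ on $Z$ and near $0$, such that $H'(\zeta_i)=M_i$ and $\|H'(\xi)\|\le\omega_0(\|\xi\|)$ for all $\xi$.*

*Proof.* Take a smooth $\kappa:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put $\chi(h)=\kappa(\varepsilon\ln|h|_2)$ and $\chi(0)=1$. This function is smooth, is supported in $|h|_2\le e^{-1/\varepsilon}$, and satisfies $\|h\|\|\chi'(h)\|=O(\varepsilon)$ uniformly. Define
$$H(\xi)=H_0(\xi)+\sum_i\chi(\xi-\zeta_i)\,(M_i-H_0'(\zeta_i))(\xi-\zeta_i).$$
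For small $\varepsilon$ the supports are disjoint, and the $i$-th one meets $Z\cup\{0\}$ only in $\zeta_i$. This gives the interpolation properties. On the $i$-th support,
$$H'(\xi)=(1-\chi)H_0'(\zeta_i)+\chi M_i+o(1)$$
uniformly as $\varepsilon\to0$. Its norm is at most $\lambda\omega_0(\|\zeta_i\|)+o(1)$, which is less than $\omega_0(\|\xi\|)$ for small $\varepsilon$. □

**Theorem 2.2.** *Consider any algorithm (1.4), and suppose $\omega_0>0$ on $(0,\infty)$.*

*(i) Let $0<s<\rho$ and $\varepsilon>0$. There are a dimension $d$, a $C^\infty$ map $F$ on $(\mathbb R^d,\|\cdot\|_1)$ satisfying (c1) and (c2) on the whole space with $x^*=0$, and a point $x_0$ of norm $s$, such that*
$$\|y_0\|>(g_1(s)-\varepsilon)s,\qquad\|z_0\|>(g_2(s)-\varepsilon)s,\qquad\|x_1\|>(g_3(s)-\varepsilon)s.$$

*(ii) If $R<R'<\rho$, there are such a map $F$ and a point $x_0\in U(0,R')$ for which one of $y_0,z_0,x_1$ lies outside $U(0,R')$. Thus the algorithm breaks down on $\Omega=U(0,R')$, and $R$ cannot be replaced by $R'$ in Theorem 2.1.*

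*Proof.* (i) Take an integer $N\ge2$ and put $\lambda=1-1/N$. Let $W(t)=tm(t)=\int_0^t\omega_0$ for $t\ge0$, and $W(t)=0$ for $t<0$. Let $\psi$ be the convolution of $\lambda W$ with a smooth probability density supported in $[0,1/N]$. Then $\psi$ is smooth, vanishes on $(-\infty,0]$, and satisfies $0\le\psi'\le\lambda\omega_0$ on $[0,\infty)$. Also $\psi\to W$ locally uniformly as $N\to\infty$.

*The data.* Let $\mathbb R^d$ have the basis $\mathbf e_{w,i}$, where $i\in\{0,1,2\}$ and $w$ runs over the words of length at most $N$, including the empty word $\emptyset$. Put $\mathbf e_{w,i}=0$ for longer words. Define, in this order:

- $x=s\,\mathbf e_{\emptyset,0}$, $u=\psi(s)\mathbf e_{\emptyset,1}$, $E\mathbf e_{w,i}=\lambda\omega_0(s)\mathbf e_{Xw,i}$, and $y$ by (2.6);
- $G\mathbf e_{w,i}=\lambda\omega_0(\|y\|)\mathbf e_{Yw,i}$, and $z$ by (2.7);
- $v=\psi(\|z\|)\mathbf e_{\emptyset,2}$, and $x^+$ by (2.8).

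Every product of $N+1$ factors $E,G$ vanishes. Hence every formal series can be evaluated at $(E,G)$, and all the required inverses exist. Distinct words lead to distinct basis vectors, so
$$\|f(E,G)\mathbf e_{\emptyset,i}\|=[f]:=\sum_{w_X+w_Y\le N}|f_w|\,(\lambda\omega_0(s))^{w_X}(\lambda\omega_0(\|y\|))^{w_Y}.$$
The three values of $i$ give disjoint supports. Therefore
$$\begin{aligned}\|y\|&=[1-\gamma A^{-1}]s+[\gamma A^{-1}]\psi(s),\\ \|z\|&=[1-P]s+[P]\psi(s),\\ \|x^+\|&=[(1-Q)(1-P)]s+[(1-Q)P]\psi(s)+[Q]\psi(\|z\|).\end{aligned}$$
The first line does not involve the letter $Y$. It shows that $\|y\|\le g_1(s)s$ and that $\|y\|\to g_1(s)s$ as $N\to\infty$. By dominated convergence, $[f]\to|f|_s$ whenever $|f|_s<\infty$. Hence $\|z\|\to g_2(s)s$ and $\|x^+\|\to g_3(s)s$. Fix $N$ so large that the three desired inequalities hold for $y,z,x^+$ and that $\psi(s)>0$.

*The map.* Let $\ell_1$ be the coordinate functional of $\mathbf e_{\emptyset,0}$, and let $\ell_2(\xi)=\sum\operatorname{sgn}(z_{w,i})\xi_{w,i}$. Since $1-P$ has no constant term, $\ell_1(z)=0$. It follows that
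$$\ell_2(x)=0,\qquad\ell_2(z)=\|z\|,\qquad|\ell_1(h)|+|\ell_2(h)|\le\|h\|.$$
Put
$$H_0(\xi)=\psi(\ell_1(\xi))\,\mathbf e_{\emptyset,1}+\psi(\ell_2(\xi))\,\mathbf e_{\emptyset,2}.$$
Then $H_0(0)=0$, $H_0'(0)=0$, $H_0(x)=u$, $H_0(z)=v$ and $\|H_0'(\xi)\|\le\lambda\omega_0(\|\xi\|)$.

The $\mathbf e_{\emptyset,1}$-coordinate of $y$ is $-\gamma\psi(s)\ne0$, so $y\notin\{0,x\}$. Lemma 2.1 with $Z=\{x,y,z\}$ gives $H$ with $H'(x)=E$ and $H'(y)=G$. The map $F=I+H$ satisfies (c1) and (c2), and its iteration from $x_0=x$ produces exactly $y,z,x^+$.

(ii) Here $g(R)=1$. If $\omega_0$ were constant on $[0,R]$, then so would be all $g_j$, because $g_1,g_2\le1$ there. This contradicts $g(0)<1$. Hence $m'(s)=(\omega_0(s)-m(s))/s>0$ for $s\ge R$.

In (2.1) and (2.2), $m(s)$ has the nondecreasing coefficients $\gamma/(1-a)$, $|P|_s$ and $|(1-Q)P|_s$. They are positive. For the last one, note that $a,b>0$, that $P$ is an invertible series, and that $Q\neq1$, since putting $Y=X$ turns $Q$ into $(1+X)^{-1}$. All other terms are nondecreasing, so $g(R')>1$. Choose $s<R'$ with $g(s)s>R'$ and apply (i). □

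**Remark 2.1.** We make the functions explicit for (1.2) and (1.3). Put
$$\alpha=\frac a2,\quad\beta=\frac{3b}2,\quad p=\alpha+\beta,\quad\Lambda=\frac1{1-p}-\frac1{1-\alpha},\quad\nu_j=\sum_{i=0}^j(-2)^i.$$
The letters $\tilde X=X/2$ and $\tilde Y=-3Y/2$ have weights $\alpha$ and $\beta$. We have $A^{-1}=\sum_j(-2\tilde X)^j$. The series $S=(1-\tilde X-\tilde Y)^{-1}$, which represents $2T_n^{-1}$, is the sum of all words in $\tilde X,\tilde Y$.

1. Since $(3\tau-1)^{-1}=SA/2$, we have $\rho=\sup\{s:a<1,\ p<1\}$ for both algorithms. If $\rho<\infty$, then (2.1) and the formulas below show that $g(s)\to\infty$ as $s\uparrow\rho$. So for $R'\geq\rho$ there is also an $s<\rho$ with $g(s)s>R'$. Thus, *for (1.2) and (1.3), Theorem 2.2(ii) holds for every $R'>R$.*

2. For (1.2), $P=(A^{-1}+S)/2$ and $Q=S$. Hence
$$|1-P|_s=|P|_s-1=\frac12\Big(\frac a{1-a}-\frac\alpha{1+\alpha}+\Lambda\Big),\qquad|Q|_s=\frac1{1-p}.$$
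A nonempty word is uniquely $w'\tilde X^j$, where $w'$ is a single letter or a longer word ending in $\tilde Y$. Its coefficient in $2(Q-1)P$ is its length plus $\nu_j$. In $2(Q-1)(P-1)$ the coefficient is smaller by $2$. So $|(1-Q)P|_s=\Gamma(0)$ and $|(1-Q)(1-P)|_s=\Gamma(2)$, where
$$\Gamma(c)=\frac12\sum_{j\ge0}\alpha^j\Big(p\,|j+1+\nu_j-c|+\beta\sum_{l\ge1}p^l\,|l+j+1+\nu_j-c|\Big).$$

3. For (1.3), $P=(2A^{-1}+S)/3$ and $Q=(A^{-1}+2S)/3$. With $\pi_1=\frac{2a}{1-a}-\frac\alpha{1+\alpha}$ and $\pi_2=\frac a{1-a}-\frac{2\alpha}{1+\alpha}$,
$$|1-P|_s=|P|_s-1=\frac{\pi_1+\Lambda}3,\qquad|Q|_s=1+\frac{\pi_2+2\Lambda}3.$$
The coefficients of the powers of $\tilde X$ alternate in sign in both $P$ and $Q$, so they do not cancel in products. Every other word is $\tilde X^iw'\tilde X^j$, where $w'$ has length $l$ and begins and ends with $\tilde Y$. Multiplying out gives $|(1-Q)P|_s=\bar\Gamma(0)$ and $|(1-Q)(1-P)|_s=\bar\Gamma(6)$, where
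$$9\bar\Gamma(c)=\pi_2\Big(\pi_1+3-\frac c2\Big)+\sum_{i,j\ge0,\ l\ge1}\alpha^{i+j}\beta_l\,|\nu_i+4\nu_j+2(i+j+l)-1-c|,$$
with $\beta_1=\beta$ and $\beta_l=\beta^2p^{l-2}$ for $l\ge2$.

We next compare with [1, Theorem 2.1]. Besides (c1) and (c2), that theorem assumes
$$\|F'(x^*)^{-1}(F'(y)-F'(x))\|\le\omega(\|y-x\|),\qquad\|F'(x^*)^{-1}F'(x)\|\le\omega_1(\|x-x^*\|)\tag{2.9}$$
on the part of $\Omega$ where $\omega_0(\|x-x^*\|)<1$, with $\omega,\omega_1$ continuous and nondecreasing. It proves (2.4) for (1.2) with functions that we denote by $G_j$. Put
$$\mu(s)=\int_0^1\omega(\theta s)\,d\theta,\qquad\tilde p=\tfrac12\big(3\omega_0(G_1s)+a\big).$$
Taking $x=x^*$ in (2.9) shows that $\omega_1\ge1$. The definitions in [1] then give
$$G_1\ge\frac{\mu+1/3}{1-a},\qquad G_2\ge\frac\mu{1-a}+\frac{a+\tilde p}{(1-\tilde p)(1-a)},\qquad G_3\ge\frac{\tilde p+\omega_0(G_2s)}{1-\tilde p}\,G_2.\tag{2.10}$$
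The radius $R_1$ of [1] is the first point at which some $G_j$ reaches $1$, and $a,\tilde p<1$ on $[0,R_1]$.

**Proposition 2.1.** *Assume the hypotheses of [1, Theorem 2.1] and consider (1.2). Replace $g_1$ by*
$$\hat g_1=\frac13+\frac23\,\frac{\min\{a+m,\mu\}}{1-a},$$
*and define $b,\hat g_2,\hat g_3,\hat R$ from it as in (2.1)–(2.3). Then Theorem 2.1 holds with $\hat g_j$ and $\hat R$. Moreover, $\hat g_j\le G_j$ on $[0,R_1]$, strictly wherever $a>0$, and $\hat R>R_1$.*

*Proof.* In the notation of Theorem 2.1, $y=\frac13x+\frac23(I+E)^{-1}(Ex-u)$. By (2.9),
$$\|Ex-u\|=\Big\|\int_0^1(F'(x)-F'(\theta x))x\,d\theta\Big\|\le\mu(s)s.$$
So $\|y\|\le\hat g_1(s)s$, and the rest of that proof is unchanged.

Let $s\le R_1$. If $a=0$, then $\hat g_1=1/3$ and $\hat g_2=\hat g_3=0$. Suppose $a>0$. Then $\hat g_1<G_1$ by (2.10), so $p\le\tilde p$. Remark 2.1 gives
$$|P|_s\le\frac1{2(1-a)}+\frac1{2(1-p)}-\frac a2.$$
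Using $m\le a$ and then $a<(a+p)/(1-p)$, we obtain
$$\hat g_2=(1+m)|P|_s-1\le\frac{a(1+a^2)}{2(1-a)}+\frac{a+p}{2(1-p)}<\frac{a+p}{(1-p)(1-a)}\le G_2.$$
By submultiplicativity,
$$\hat g_3\le\frac{p+m(\hat g_2s)}{1-p}\,\hat g_2<G_3.$$
In both cases $a$, $p$ and all $\hat g_j$ are less than $1$ at $R_1$. Continuity gives $\hat R>R_1$. □

To compare the speeds of the two algorithms inside their balls, we use one more condition. It involves only $F'$, and only its behavior at $x^*$. Let $\sigma>1$.

**(c4)** There is a continuous polynomial map $\Pi:B_1\to B_2$ with $\|F'(x)-\Pi'(x)\|=O(\|x-x^*\|^{\sigma-1})$ as $x\to x^*$.

By Taylor's formula, (c4) holds if $F$ is of class $C^{j,\theta}$ near $x^*$, with $j+\theta=\sigma$ and $0<\theta\le1$.

**Theorem 2.3.** *Assume (c1) and (c4). Put*
$$q=\min\{2\sigma-1,\sigma+2,6\}\ \text{ for (1.2)},\qquad q=\min\{\sigma^2,\sigma+2,5\}\ \text{ for (1.3)}.$$
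*Then there is a constant $C$ such that, for all $x_0$ near $x^*$, the iterates converge to $x^*$ and $e_{n+1}\le Ce_n^q$.*

*For each algorithm and each $\sigma>1$ there is a map on $\mathbb R^2$, satisfying (c1) and (c4), for which also $e_{n+1}\ge C'e_n^q$ with $C'>0$, for all $x_0$ near $x^*$ and all $n$.*

*Proof.* Keep the normalization and notation of Theorem 2.1, and let $t=\|x\|\to0$. For (1.2), put $V=(3G-E)/2$ and let $\hat x=(I+E)^{-1}(Ex-u)$ be the Newton point. Then
$$z=\tfrac12\hat x+\tfrac12(I+V)^{-1}(Vx-u),\qquad x^+=(I+V)^{-1}(Vz-v).\tag{2.11}$$
For (1.3), up to terms $O(\|E\|^3+\|E\|\|G\|+\|G\|^2)$,
$$I-P=\tfrac12E+\tfrac12G-\tfrac34E^2,\qquad I-Q=G-\tfrac12E^2.\tag{2.12}$$

*Upper bounds for $1<\sigma\le2$.* For both algorithms $E,G=O(t^{\sigma-1})$, $u,z=O(t^\sigma)$ and $v=O(t^{\sigma^2})$. Since $\sigma^2>2\sigma-1$, (2.11) gives $x^+=O(t^{2\sigma-1})$ for (1.2). For (1.3), $y=\hat x=O(t^\sigma)$, so $G$ and $E^2$ are $O(t^{\sigma(\sigma-1)})$. By (2.8) and (2.12), $x^+=O(t^{\sigma^2})$.

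*Upper bounds for $\sigma>2$.* We may assume $\sigma\le4$. Write
$$F(\xi)=\xi+C_2(\xi,\xi)+C_3(\xi,\xi,\xi)+H(\xi),$$
where $C_2,C_3$ are bounded symmetric multilinear maps, $H(0)=0$ and $H'(\xi)=O(\|\xi\|^{\sigma-1})$. Put
$$k=\min\{4,\sigma+1\},\qquad L=C_2(x,\cdot),\qquad K=C_3(x,x,\cdot),\qquad M=C_2(Lx,\cdot).$$
Symmetry gives $Mx=L^2x$, although $M\ne L^2$ in general. We have $E=2L+3K+H'(x)$, $u=Lx+Kx+H(x)$ and $v=O(\|z\|^2)$. Hence
$$\hat x=Lx+2Kx-2L^2x+H'(x)x-H(x)+O(t^k)=Lx+O(t^{k-1}).$$

For (1.2), $y=\frac13x+\frac23\hat x$, so $G=\frac23L+\frac43M+\frac13K+H'(y)+O(t^{k-1})$. Therefore
$$V=2M-K+\tfrac32H'(y)-\tfrac12H'(x)+O(t^{k-1})=O(t^{k-2}).\tag{2.13}$$
By (2.11), $z=\frac12(\hat x+Vx-u)+O(t^k)$. The polynomial terms cancel, leaving
$$z=\tfrac14H'(x)x+\tfrac34H'(y)x-H(x)+O(t^k)=O(t^\sigma).\tag{2.14}$$
Thus $x^+=O(t^{\sigma+k-2})$, as required.

For (1.3), $y=\hat x$ gives $G=2M+O(t^{k-1})$. Also $E^2=4L^2+O(t^{k-1})$. By (2.7) and (2.12),
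$$\begin{aligned}z&=\big(\tfrac12E+\tfrac12G-\tfrac34E^2\big)x-u+\tfrac12Eu+O(t^4)\\&=\tfrac12Kx-L^2x+\tfrac12H'(x)x-H(x)+O(t^k)=O(t^{k-1}).\end{aligned}\tag{2.15}$$
By (2.8) and (2.12), and since $k>3$,
$$x^+=2(M-L^2)z+O(t^{2k-2})=O(t^{k+1}).\tag{2.16}$$
This proves the upper bounds. Local convergence follows because $q>1$.

*Lower bounds.* Identify $\mathbb R^2$ with $\mathbb C$. For $c\in\mathbb C$ with $\operatorname{Re}c=\sigma$, put $H_c(\xi)=|\xi|^{c-1}\xi$. Its $j$-th real derivative is $O(|\xi|^{\sigma-j})$, and
$$H_c'(\xi)(w\xi)=\big(w+(c-1)\operatorname{Re}w\big)H_c(\xi)\qquad(w\in\mathbb C).\tag{2.17}$$
The factor in parentheses vanishes only for $w=0$. Hence $|H_c'(\xi)h|\asymp|\xi|^{\sigma-1}|h|$, where $\asymp$ means that the ratio stays between two positive constants. Also $H_c'(\xi)\xi=cH_c(\xi)$ and $H_c'(\xi/3)=3^{1-c}H_c'(\xi)$.

For (1.2) and $\sigma<4$, let $c=\sigma+i\pi/\ln3$. Take $F(\xi)=\xi+H_c(\xi)$ if $\sigma\le3$, and $F(\xi)=\xi+\xi^2+H_c(\xi)$ if $3<\sigma<4$. Since $y=x/3+o(t)$,
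$$H_c'(y)=-3^{1-\sigma}H_c'(x)+o(t^{\sigma-1}).$$
By (2.11) if $\sigma\le2$, and by (2.14) otherwise,
$$z=\Big(\frac c4\big(1-3^{2-\sigma}\big)-1\Big)H_c(x)+o(t^\sigma).$$
The coefficient is nonreal if $\sigma\ne2$ and equals $-1$ if $\sigma=2$. So $|z|\asymp t^\sigma$. For the first map, $V=-\frac12(1+3^{2-\sigma})H_c'(x)+o(t^{\sigma-1})$. For the second, (2.13) shows that $V$ is multiplication by $2x^2$ up to $o(t^2)$. In both cases $v=o(|Vz|)$. Thus $|x^+|\asymp t^{2\sigma-1}$ and $|x^+|\asymp t^{\sigma+2}$, respectively.

For (1.2) and $\sigma\ge4$, take $F(\xi)=\xi+\xi^2$. Then $\hat x=x^2/(1+2x)$, $V=2\hat x$ and $z=\hat x^2/(1+2\hat x)$. Hence $x^+\sim2x^6$.

For (1.3) and $\sigma\le2$, take $F(\xi)=\xi+H_c(\xi)$ with $\eta=|c-1|$ large. Then
$$y=(c-1)H_c(x)+o(t^\sigma),\qquad z=wy+o(t^\sigma),\qquad w=\frac{c-2}{2c-2}.$$
By (2.8) and (2.12), $x^+=Gz-H_c(z)-\frac12E^2z+o(t^{\sigma^2})$. By (2.17),
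$$\liminf_{t\to0}\,t^{-\sigma^2}|Gz-H_c(z)|\ge\eta^\sigma\big(\eta|\operatorname{Re}w|-|w|-|w|^\sigma\big).$$
As $\eta\to\infty$ we have $w\to\frac12$, so the right side is asymptotic to $\frac12\eta^{\sigma+1}$. If $\sigma<2$, then $E^2z=O(t^{3\sigma-2})=o(t^{\sigma^2})$. If $\sigma=2$, then
$$\limsup_{t\to0}\,t^{-4}\big|\tfrac12E^2z\big|\le\tfrac12(1+\eta)^2\eta|w|\sim\tfrac14\eta^3.$$
In either case a fixed large $\eta$ gives $|x^+|\asymp t^{\sigma^2}$.

For (1.3) and $2<\sigma\le3$, take $F(\xi)=\xi+\bar\xi^{\,2}+iH_\sigma(\xi)$, with $C_3=0$ and $H=iH_\sigma$. Now $Mh=x^2\bar h$ and $L^2h=t^2h$, so
$$(M-L^2)(wx)=-2i(\operatorname{Im}w)\,t^2x.$$
By (2.15), $z=\big(-t^2+i(\frac\sigma2-1)t^{\sigma-1}\big)x+O(t^{\sigma+1})$. Then (2.16) gives
$$x^+=-2i(\sigma-2)\,t^{\sigma+1}x+O(t^{2\sigma}).$$
Thus $|x^+|\asymp t^{\sigma+2}$. For $\sigma=3$ this map is the polynomial (1.5), which therefore serves for all $\sigma\ge3$. □

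**Remark 2.2.**

1. In the worst case, (1.3) is the faster algorithm for $1<\sigma<3$, and (1.2) is the faster one for $\sigma>3$.

2. In dimension one, $M=L^2$, and (2.16) gives order six for (1.3) when $\sigma\ge3$. For systems, $M-L^2$ measures the failure of the product $C_2$ to be associative. This term is why the order six asserted in [5], and quoted in [1], fails for (1.5).

3. For $\sigma\ge4$, the upper bound for (1.2) recovers the known order six [4] under reduced smoothness, in the spirit of [3, 7]. The contribution of Theorem 2.3 is the full dependence on $\sigma$ together with its sharpness.

## 3. Numerical examples

**Example 3.1.** Let $\omega_0(s)=L_0s$. Summing the series of Remark 2.1 gives the rounded values in Table 1.

| Algorithm | $L_0s$ | $g_1$ | $g_2$ | $g_3$ |
|---|---|---|---|---|
| (1.2) | 0.309 | 0.781 | 0.846 | 0.995 |
| (1.2) | 0.310 | 0.783 | 0.854 | 1.017 |
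| (1.3) | 0.345 | 0.790 | 0.988 | 0.957 |
| (1.3) | 0.347 | 0.797 | 1.008 | 1.011 |
| (1.2), $\hat g_j$ with $\omega=\omega_0$ | 0.370 | 0.529 | 0.850 | 0.883 |
| (1.2), $\hat g_j$ with $\omega=\omega_0$ | 0.380 | 0.538 | 0.907 | 1.027 |

Table 1. Error functions for Example 3.1

So the optimal radius satisfies $0.309<L_0R<0.310$ for (1.2) and $0.345<L_0R<0.347$ for (1.3). If (2.9) holds with $\omega=\omega_0$, then $L_0\hat R>0.37$.

For any $\omega\ge\omega_0$ and any $\omega_1$, the bounds (2.10) would force $G_2>1.08$ at $L_0s=0.22$. Hence $L_0R_1<0.22$. In this case Theorem 2.1 enlarges the radius of [1] by more than 40 percent while dropping both conditions (2.9).

**Example 3.2.** We return to three test problems of [1], each with $x^*=0$ and the maximum norm:

- (a) $F(x)=\sin x$ on $\mathbb R$;
- (b) $F(\varphi)(x)=\varphi(x)-5\int_0^1x\theta\varphi(\theta)^3d\theta$ on the unit ball of $C[0,1]$;
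- (c) $F(u)=(e^{u_1}-1,\frac{e-1}2u_2^2+u_2,u_3)$ on the unit ball of $\mathbb R^3$.

The values of $R_1$ tabulated in [1] appear smaller than its formulas allow, so Table 2 also lists the upper bound $0.22/L_0$.

| Problem | $L_0$ | $R_1$ in [1] | Upper bound for $R_1$ | $R$ for (1.2) | $R$ for (1.3) |
|---|---|---|---|---|---|
| (a) | $1$ | 0.0551 | 0.220 | > 0.309 | > 0.345 |
| (b) | $7.5$ | 0.0053 | 0.030 | > 0.041 | > 0.046 |
| (c) | $e-1$ | 0.0228 | 0.129 | > 0.179 | > 0.200 |

Table 2. Radii for Example 3.2

**Example 3.3.** If (c2) holds on the whole space, iterates that leave the ball might return to it. We show that for (1.2) and $\omega_0(s)=s$ this cannot raise the guaranteed radius from $0.309$ to $0.33$, by constructing a two-cycle.

Take the data in the proof of Theorem 2.2, but with $v=0$, and put $\zeta=(I-Q)z$. As $N\to\infty$, the ratio $\|\zeta\|/s$ tends to $\Gamma(2)+\Gamma(0)s/2$. This limit is about $0.78$ at $s=0.31$ and about $1.19$ at $s=0.33$. Also $\|y\|/s\to g_1(s)>0.78$ uniformly on this interval. So for large $N$, continuity gives an $s\in(0.31,0.33)$ with $\|\zeta\|=s$ and $\|y\|\ge\frac34s$.

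The weights of $\tilde X,\tilde Y$ are now $\alpha=\lambda s/2$ and $\beta=3\lambda\|y\|/2\ge\frac94\alpha$. Put $p=\alpha+\beta$. In $2P$, the words of length $j$ ending in $\tilde Y$ have total weight $\beta p^{j-1}$. Those ending in $\tilde X$ have total weight $\alpha$ if $j=1$, and at most $\alpha p^{j-1}+(2\alpha)^j\le\beta p^{j-1}$ if $j\ge2$. By Remark 2.1, on words ending in $\tilde Y$ the coordinates of $z$ and $\zeta$ have nonpositive product. Let $\ell$ be the functional with coefficients $\operatorname{sgn}\zeta$ on the support of $\zeta$ and $-\operatorname{sgn}z$ elsewhere. Then
$$\|\ell\|=1,\qquad\ell(\zeta)=s,\qquad\ell(z)\le0.$$

Let $\mathcal V$ be spanned by the basis vectors other than $\mathbf e_{\emptyset,0}$, and give $\mathcal V\oplus\mathcal V$ the $\ell^1$ norm. Define
$$J_1(t\mathbf e_{\emptyset,0}+h)=(t\zeta/s,\,h),\qquad J_1^-(h',h)=\ell(h')\mathbf e_{\emptyset,0}+h\qquad(h,h'\in\mathcal V),$$
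and define $J_2,J_2^-$ by exchanging the two components. Each $J_i$ is an isometry with the left inverse $J_i^-$ of norm one. The map
$$H_0(h',h)=\big(\psi(\ell(h))\mathbf e_{\emptyset,1},\ \psi(\ell(h'))\mathbf e_{\emptyset,1}\big)$$
satisfies the hypothesis of Lemma 2.1, with $H_0(J_ix)=J_iu$ and $H_0(J_iz)=0$.

The four points $J_ix,J_iy$ are nonzero and distinct, because $y$ has a nonzero $\mathbf e_{\emptyset,1}$-coordinate and $\zeta$ does not. Use Lemma 2.1 to prescribe the derivatives $J_iEJ_i^-$ at $J_ix$ and $J_iGJ_i^-$ at $J_iy$, keeping the values at $J_ix$ and $J_iz$. For $F=I+H$, algorithm (1.2) maps $J_ix$ to $J_i\zeta$. It therefore alternates forever between $(\zeta,0)$ and $(0,\zeta)$, both of norm $s<0.33$.

## 4. Conclusions

Under the centered condition alone, with a positive modulus, the worst one-step errors of every algorithm (1.4) are given by weighted $\ell^1$ norms of explicit noncommutative series. This yields the optimal invariant balls of (1.2) and (1.3), and a strict improvement of the main theorem of [1]. The two algorithms do not have the same order on systems, and the smoothness $\sigma=3$ separates the ranges in which each is faster.

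The optimality of $R$ refers to conditions (c1) and (c2) over all Banach spaces, with the iterates required to stay in the ball. We do not claim it for a fixed dimension or under the additional conditions (2.9). If the iterates may leave the ball and return, the threshold for (1.2) in the center-Lipschitz case lies between $0.309/L_0$ and $0.33/L_0$; its exact value is not determined here.
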